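\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\let\doendproof\endproof
\renewcommand\endproof{~\hfill$\qed$\doendproof}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\uw}{\mathtt{uw}}
\newcommand{\ew}{\mathtt{ew}}
\newcommand{\OPT}{\mathrm{OPT}}

\begin{document}
\title{The Limits of Vertex Cover Algorithms for Welfare Maximization in Fractional Hedonic Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Vertex Cover and Welfare in Fractional Hedonic Games}
\institute{}
\maketitle

\begin{abstract}
Consider a symmetric fractional hedonic game with $n$ agents, vertex cover number $\tau$, and integer weights of absolute value at most $W$. Hanaka, Ikeyama, and Ono showed that utilitarian welfare can be maximized in time $n^{O(\tau)}$, and egalitarian welfare in time $(nW)^{O(\tau)}$. This paper studies how far these bounds can be improved. Our main result is that utilitarian welfare maximization is W[1]-hard parameterized by $\tau$. This holds even on bipartite graphs in which every vertex outside the cover has degree at most two and the weights are positive, polynomially bounded, and within a factor $1+\varepsilon$ of each other. The reduction maps $k$-\textsc{Clique} to $\tau=k+1$, so the exponent $O(\tau)$ is optimal unless $k$-\textsc{Clique} on $N$ vertices can be solved in time $f(k)N^{o(k)}$. On the other hand, we give a $(\tau W)^{O(\tau)}n^{O(1)}$-time algorithm, so the unweighted problem is fixed-parameter tractable. For egalitarian welfare, we prove the same lower bounds for polynomially bounded positive weights, and fixed-parameter tractability in $\tau+W$.
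\keywords{Fractional hedonic game \and vertex cover number \and W[1]-hardness.}
\end{abstract}

\section{Introduction}
\subsection{Definition and motivation}
In a symmetric \emph{fractional hedonic game}~\cite{Aziz2019}, the agents are the vertices of an edge-weighted undirected graph, and an outcome is a partition of the agents into coalitions. An agent receives the total weight of its edges inside its coalition, divided by the size of that coalition. The \emph{utilitarian welfare} of an outcome is the sum of these utilities, and the \emph{egalitarian welfare} is the smallest of them. Both are NP-hard to maximize, even without weights~\cite{Aziz2015}.

Hanaka, Ikeyama, and Ono~\cite{HIO} gave algorithms for graphs with a small vertex cover. For $n$ agents, vertex cover number $\tau$, and maximum absolute weight $W$, their running times are $n^{O(\tau)}$ for utilitarian welfare and $(nW)^{O(\tau)}$ for egalitarian welfare. They also proved that the egalitarian problem is weakly NP-hard for $\tau=4$. That proof needs large weights, and they gave no lower bound for the utilitarian problem. Their results thus leave open whether $\tau$ can be removed from the exponent of $n$.

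The utilitarian algorithm of~\cite{HIO} guesses how the cover is partitioned, guesses the size of every coalition, and then distributes the remaining agents. The first step has at most $\tau^{\tau}$ outcomes, and the last is a weighted matching problem. The question is therefore whether the sizes have to be guessed. There is some reason to expect that they do not. An agent outside the cover takes up one unit of space, so there is no packing problem to exploit, and a coalition that recruits its best candidates first has diminishing returns for as long as it gains.

\subsection{Our contribution}
We show that finding the sizes is hard nevertheless. Table~\ref{tab:results} lists the results.

Our main result is a polynomial-time reduction from $k$-\textsc{Clique} to utilitarian welfare maximization with $\tau=k+1$ (Theorem~\ref{thm:main}). Hence the problem is W[1]-hard parameterized by $\tau$. Moreover, an $f(\tau)(nW)^{o(\tau)}$-time algorithm would solve $k$-\textsc{Clique} on $N$ vertices in time $g(k)N^{o(k)}$, which no known algorithm achieves. The hard instances are bipartite, every vertex outside the cover has degree at most two, and the weights are polynomially bounded positive integers within a factor $1+\varepsilon$ of each other. They have an optimal solution consisting of one star for each cover vertex, together with singletons.

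The reduction has two ingredients. The first is a star that exchanges agents with a common sink and has $N$ different sizes that are almost equally good. The second shows that competition for common neighbors can realize any binary relation between the sizes of two such stars.

We then show that the hardness disappears if the weights are exactly equal, or just small. Utilitarian welfare can be maximized in time $(\tau W)^{O(\tau)}n^{O(1)}$, for weights of either sign (Theorem~\ref{thm:alg}). In particular, the unweighted problem, also known as \textsc{Dense Graph Partition}, can be solved in time $2^{O(\tau\log\tau)}n^{O(1)}$. Together with~\cite{HIO}, this gives the running time
\[
 f(\tau)\cdot\min\{n,W\}^{O(\tau)}\cdot (n+\log W)^{O(1)},
\]
and by Theorem~\ref{thm:main} the exponent $O(\tau)$ cannot become $o(\tau)$ unless the same happens for \textsc{Clique}.

Finally, we treat egalitarian welfare, where standard tools suffice. It satisfies the same lower bounds for polynomially bounded positive weights (Theorem~\ref{thm:egal}), and it is fixed-parameter tractable in $\tau+W$ (Proposition~\ref{prop:egal}). Since the treewidth $\omega$ is at most $\tau$, our lower bounds also apply to the two $(nW)^{O(\omega)}$-time algorithms of~\cite{HIO}.

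\begin{table}[tb]
\centering
\caption{Welfare maximization and the vertex cover number $\tau$. Both W[1]-hardness results hold for polynomially bounded positive weights and map $k$-\textsc{Clique} to $\tau=O(k)$.}
\label{tab:results}
\begin{tabular}{l|l||l|l}
\hline
objective & graph & Hanaka et al.~\cite{HIO} & this paper\\
\hline\hline
utilitarian & unweighted & $n^{O(\tau)}$ & $2^{O(\tau\log\tau)}n^{O(1)}$ [Thm.~\ref{thm:alg}]\\
 & weighted & $n^{O(\tau)}$ & W[1]-hard in $\tau$ [Thm.~\ref{thm:main}]\\
 & & & $(\tau W)^{O(\tau)}n^{O(1)}$ [Thm.~\ref{thm:alg}]\\
\hline
egalitarian & unweighted & $n^{O(\tau)}$ & FPT in $\tau$ [Prop.~\ref{prop:egal}]\\
 & weighted & $(nW)^{O(\tau)}$, & W[1]-hard in $\tau$ [Thm.~\ref{thm:egal}]\\
 & & weakly NP-hard for $\tau=4$ & FPT in $\tau+W$ [Prop.~\ref{prop:egal}]\\
\hline
\end{tabular}
\end{table}

\subsection{Related work}
\subsubsection{Complexity and algorithm}
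Darlay, Brauner, and Moncel~\cite{Darlay} introduced \textsc{Dense Graph Partition}, proved it NP-hard, and solved it on trees. Bazgan, Casel, and Cazals~\cite{Bazgan} showed that it stays NP-hard on cubic graphs and on dense bipartite graphs. Approximation algorithms are given by Aziz et al.~\cite{Aziz2015} and, recently, by Ma et al.~\cite{Ma}. To our knowledge, the bounds of~\cite{HIO} are the best previous ones in terms of the vertex cover number.

The closest parameterized results are due to Fioravantes, Gahlawat, Melissinos, and Schierreich~\cite{FGMS}. They ask for a partition into a prescribed number of coalitions in which every utility is nonnegative. They show that this problem is W[1]-hard in $\tau$ for unary weights and fixed-parameter tractable in $\tau+W$. Our egalitarian results follow the same pattern. Their problem, however, depends only on the signs of the utilities, so division by the coalition size plays no role in it. Its hardness requires both negative weights and the constraint on the number of coalitions.

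\subsubsection{Complexity assumptions}
Lower bounds on exponents have usually been derived from the Exponential Time Hypothesis. Preprints from October 2026 report a refutation of that hypothesis; see Molter~\cite{Molter} for an account and for alternative assumptions. We do not use it, and we state our bounds relative to \textsc{Clique} directly.

\medskip
Section~\ref{sec:pre} fixes the notation. Sections~\ref{sec:lower} and~\ref{sec:alg} contain the lower bound and the algorithm for utilitarian welfare. Section~\ref{sec:egal} deals with egalitarian welfare.

\section{Preliminaries}\label{sec:pre}
\subsection{Definitions and notation}
We write $[k]=\{1,\ldots,k\}$ and $x^+=\max\{x,0\}$. Throughout, $G=(V,E,w)$ is an undirected graph on $n$ vertices with integer edge weights of absolute value at most $W$, where $W\ge1$. We put $w_{uv}=0$ if $\{u,v\}\notin E$. The graph is \emph{unweighted} if every edge has weight $1$. For a nonempty set $C\subseteq V$, let $w(C)$ be the total weight of the edges inside $C$. We call $w(C)/|C|$ the \emph{density} of $C$.

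\subsection{Graph parameters and parameterized complexity}
A \emph{vertex cover} is a set of vertices that meets every edge, and $\tau$ denotes the smallest size of one. A minimum vertex cover can be found in time $2^{\tau}n^{O(1)}$. A problem is \emph{fixed-parameter tractable} (FPT) in a parameter $p$ if it can be solved in time $f(p)$ times a polynomial in the input length, for a computable $f$. The problem \textsc{Clique} asks whether a given graph has $k$ pairwise adjacent vertices, and it is W[1]-hard parameterized by $k$. See~\cite{Cygan} for these facts.

\subsection{Fractional hedonic game}
A \emph{coalition structure} $\cC$ is a partition of $V$ into \emph{coalitions}. The \emph{utility} of a vertex $v$ in a coalition $C$ is $\sum_{u\in C}w_{uv}/|C|$. We denote the sum of all utilities by $\uw(\cC)$ and their minimum by $\ew(\cC)$. \textsc{Utilitarian Welfare Maximization} and \textsc{Egalitarian Welfare Maximization} ask for a coalition structure that maximizes the respective quantity. We use two elementary facts.

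\begin{property}\label{prop:density}
The welfare $\uw(\cC)$ is twice the sum of the densities of the coalitions in $\cC$.
\end{property}

\begin{property}\label{prop:average}
Let $\rho=p/q$ with $q>0$. Then $\frac{p+a}{q+1}=\rho+\frac{a-\rho}{q+1}$. If $q>1$, then also $\frac{p-a}{q-1}=\rho+\frac{\rho-a}{q-1}$.
\end{property}

\section{Maximizing utilitarian welfare: Lower bound}\label{sec:lower}
This section proves our main result.

\begin{theorem}\label{thm:main}
Fix a rational $\varepsilon>0$. Given a graph $H$ on $N$ vertices and an integer $k$ with $2\le k\le N$, one can compute in time $N^{O(1)}$ a weighted bipartite graph $G$ and an integer $T$ such that:
\begin{enumerate}
\item one side of $G$ has $k+1$ vertices, and every vertex on the other side has degree at most two;
\item the weights are positive integers bounded by $N^{O(1)}$, and the largest is at most $1+\varepsilon$ times the smallest;
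\item $H$ has a clique of size $k$ if and only if $G$ has a coalition structure $\cC$ with $\uw(\cC)\ge T$.
\end{enumerate}
The exponents do not depend on $k$. Consequently, \textsc{Utilitarian Welfare Maximization} is W[1]-hard parameterized by $\tau$ on such graphs. It has no $f(\tau)(nW)^{o(\tau)}$-time algorithm unless \textsc{Clique} has a $g(k)N^{o(k)}$-time algorithm.
\end{theorem}

Let $V(H)=[N]$. Put $A(s,t)=1$ if $s$ and $t$ are adjacent in $H$, and $A(s,t)=0$ otherwise. In particular, $A(t,t)=0$. We first pass to an assignment problem that allows values of both signs, then encode $A$, and finally assemble the instance.

\subsection{Sums of averages}\label{subsec:avg}
An instance of \textsc{Max Sum of Averages} has bins $0,1,\ldots,k$ with rational \emph{offsets} $e_0,\ldots,e_k$, a positive integer $M$, and a set of items. Each item is admissible for one or two bins, and in the latter case it is called \emph{shared}. An item $v$ has a rational \emph{value} $a_{vj}$ for each of its admissible bins $j$. An \emph{assignment} $X$ puts each item into an admissible bin or leaves it unassigned. With $X_j$ the set of items in bin $j$, let
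\[
 \rho_j=\frac{e_j+\sum_{v\in X_j}a_{vj}}{M+|X_j|},\qquad F(X)=\sum_{j=0}^k\rho_j .
\]
We call $\rho_j$ the \emph{average} of bin $j$, and write $\OPT$ for the maximum of $F$.

\begin{lemma}\label{lem:realize}
Suppose that all offsets and values are integers of absolute value at most $U$, where $U$ is a positive integer. Suppose also that there are $m$ shared items and that $M\ge m+5$. Let $B=3U(M-1)$, and define $G$ as follows.
\begin{itemize}
\item Each bin $j$ has a \emph{center} $c_j$ with $M-1$ pendant \emph{ballast} vertices. One of these pendant edges has weight $B+3U+e_j$, and the others have weight $B+3U$.
\item Each item $v$ is a vertex. It is joined to $c_j$ by an edge of weight $B+a_{vj}$ for each of its admissible bins $j$.
\end{itemize}
Then all weights lie in $[B-U,B+4U]$, and the maximum utilitarian welfare of $G$ is $2((k+1)B+\OPT)$.
\end{lemma}

\begin{proof}
The bounds on the weights are immediate, and they show that all weights are positive. Given an assignment, form for each $j$ the coalition consisting of $c_j$, its ballast, and $X_j$, and leave the other vertices as singletons. This coalition has $M+|X_j|$ vertices. Since $(M-1)(B+3U)=MB$, its density is $B+\rho_j$. By Property~\ref{prop:density}, it suffices to show that some optimal coalition structure has this form. Fix an optimal one. As the weights are positive, a coalition does not lose density when a vertex with no neighbor in it leaves.

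Suppose that a coalition $C$ contains at least two centers. Let $x$ be the number of its other vertices, and let $y\le\min\{x,m\}$ be the number of shared items among them. Then $C$ spans at most $x+y$ edges, and
\[
 \frac{x+y}{|C|}\le\frac{x+y}{x+2}=2-\frac{x-y+4}{x+2}\le 2-\frac{x-y+4}{(x-y+4)+m}\le 2-\frac{4}{m+4}.
\]
Since $B\ge3U(m+4)$, the density of $C$ is at most
\[
 (B+4U)\Bigl(2-\frac4{m+4}\Bigr)<2B+8U-12U<2(B-U).
\]
Now let each center in $C$ form a coalition with all its ballast, and turn the rest of $C$ into singletons. No other coalition loses density, and each of the two or more new stars has density $B+e_j/M\ge B-U$. This contradicts optimality.

Thus the coalition $C$ of $c_j$ contains no other center, and we may assume that all its other members are neighbors of $c_j$. Suppose that they are $p$ ballast vertices and $x$ items. As $3Up\le B$,
\[
 w(C)\le p(B+3U)+U+x(B+U)\le (B+U)(1+p+x).
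\]
So the density of $C$ is at most $B+U$, whereas every ballast edge has weight at least $B+2U$. By Property~\ref{prop:average} and optimality, $C$ contains all the ballast of $c_j$. Coalitions without a center span no edge and can be split into singletons.
\end{proof}

\subsection{Encoding adjacency}\label{subsec:hinge}
In our instance, a bin $j\ge1$ will select a vertex $t$ of $H$ by having size about $Mt$ and average about $-jt$. One more item of value $a$ then changes its average by about $(j+a/t)/M$. An item shared by two bins goes to the one where this gain is larger. The next lemma says that the total gain of suitable items is a multiple of $A$, up to a small error and terms that depend on one bin only. Put
\[
 R=6k^3N^3 .
\]

\begin{lemma}\label{lem:hinge}
Let $1\le i<j\le k$. In time $N^{O(1)}$ one can compute a multiset $L_{ij}$ of pairs $(\alpha,\beta)$ of rationals with $\alpha>0$, and functions $\varphi_{ij},\chi_{ij}\colon[N]\to\mathbb{Q}$, such that
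\[
 g_{ij}(s,t):=\sum_{(\alpha,\beta)\in L_{ij}}\max\Bigl\{i+\frac{\alpha}{s},\,j+\frac{\beta}{t}\Bigr\}-\varphi_{ij}(s)-\chi_{ij}(t)
\]
satisfies $RA(s,t)-8kN^3\le g_{ij}(s,t)\le RA(s,t)$ for all $s,t\in[N]$. The size of $L_{ij}$ and all the numbers $|\alpha|$, $|\beta|$, $|\varphi_{ij}(s)|$, $|\chi_{ij}(t)|$ are bounded by $N^{O(1)}$.
\end{lemma}

\begin{proof}
We project the pairs $(s,t)$ injectively to a line and make $A$ convex on that line by adding a large square. A convex function has the standard expansion into hinge functions $(z-b)^+$. A second, mirrored projection cancels the mixed term of the square.

For $\sigma\in\{+1,-1\}$, let
\[
 z_\sigma(s,t)=\frac1s+\frac{\sigma}{N^2t}.
\]
These numbers lie in $[1/(2N),2]$. For fixed $\sigma$, the values at two distinct pairs differ by at least $N^{-4}$. Indeed, if the first coordinates agree, the difference is at least $N^{-2}\cdot N^{-2}$. Otherwise it is at least $N^{-2}-N^{-2}(1-1/N)=N^{-3}$. Let $b_{\sigma,1}<\cdots<b_{\sigma,N^2}$ be the values of $z_\sigma$, and define $f_\sigma$ on them by
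\[
 f_{+1}(z_{+1}(s,t))=N^8z_{+1}(s,t)^2+A(s,t),\qquad f_{-1}(z)=N^8z^2 .
\]

Fix $\sigma$ and omit it from the notation. For $1\le r<N^2$, the slope of $f$ between $b_r$ and $b_{r+1}$ is
\[
 p_r=N^8(b_r+b_{r+1})+\xi_r,\qquad\text{where }|\xi_r|\le N^4 .
\]
Put $p_0=0$ and $\mu_r=p_r-p_{r-1}$. Then $\mu_1\ge N^7-N^4>0$, and $\mu_r\ge N^8\cdot2N^{-4}-2N^4=0$ for $r\ge2$. Also $\sum_r\mu_r=p_{N^2-1}\le5N^8$. By telescoping, $f(z)=f(b_1)+\sum_r\mu_r(z-b_r)^+$ for all $z\in\{b_1,\ldots,b_{N^2}\}$. Adding these identities for the two signs gives
\begin{equation}\label{eq:hinge}
 \sum_{\sigma,r}\mu_{\sigma,r}\,\bigl(z_\sigma(s,t)-b_{\sigma,r}\bigr)^+=A(s,t)+\frac{2N^8}{s^2}+\frac{2N^4}{t^2}-\kappa,
\end{equation}
where $\kappa=f_{+1}(b_{+1,1})+f_{-1}(b_{-1,1})$.

For each $(\sigma,r)$, let $\alpha=(j-i)/b_{\sigma,r}$ and $\beta=-\sigma\alpha/N^2$. Then $0<\alpha\le2kN$ and
\[
 \max\Bigl\{i+\frac\alpha s,\,j+\frac\beta t\Bigr\}=j+\frac\beta t+\alpha\bigl(z_\sigma(s,t)-b_{\sigma,r}\bigr)^+ .
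\]
Put $\lfloor R\mu_{\sigma,r}/\alpha\rfloor$ copies of $(\alpha,\beta)$ into $L_{ij}$, and define
\[
 \varphi_{ij}(s)=R\Bigl(\frac{2N^8}{s^2}-\kappa\Bigr),\qquad
 \chi_{ij}(t)=\frac{2RN^4}{t^2}+\sum_{(\alpha,\beta)\in L_{ij}}\Bigl(j+\frac\beta t\Bigr).
\]
If the multiplicities were not rounded, \eqref{eq:hinge} would give $g_{ij}=RA$. Rounding lowers the coefficient of each hinge by at most $\alpha\le2kN$. There are fewer than $2N^2$ hinges, and each takes values in $[0,2]$. Hence the total loss is between $0$ and $8kN^3$. The bounds on the sizes and the running time follow from the formulas and $k\le N$.
\end{proof}

\subsection{Construction}\label{subsec:construction}
For $j\in[k]$ and $t\in[N]$, we collect the terms that depend on bin $j$ alone:
\[
 \psi_j(t)=j(N-t)+\sum_{l>j}\varphi_{jl}(t)+\sum_{i<j}\chi_{ij}(t).
\]
Let $P$ be the least integer that is at least $R$, $1/\varepsilon$, $\sum_{i<j}|L_{ij}|$, every $|\psi_j(t)|$, and every $|\alpha|$ and $|\beta|$ occurring in the $L_{ij}$. Then $P=N^{O(1)}$. Note that $P\ge R$ exceeds each of $8$, $2N$, and $k^2N^2$. Set
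\[
 M=P^5,\qquad \Lambda_j(t)=-\frac{jt^2}{2}-\frac{t\,\psi_j(t)}{M}.
\]
The offsets are
\[
 e_0=M\sum_{j=1}^k j,\qquad e_j=M\Lambda_j(1)-\frac{jMN^2}{2}\quad(j\in[k]).
\]
We call bin $0$ the \emph{sink}. There are three kinds of items.
\begin{description}
\item[Level items.] For $j\in[k]$ and $2\le t\le N$, \emph{level $t$} of bin $j$ consists of $M$ items of value $\Lambda_j(t)-\Lambda_j(t-1)$ that are admissible only for bin $j$.
\item[Tokens.] For $j\in[k]$ and $2\le r\le N$, \emph{token $r$} of bin $j$ has value $jM(r-\frac12)$ in bin $j$ and value $jM$ in the sink.
\item[Links.] For $1\le i<j\le k$ and each $(\alpha,\beta)\in L_{ij}$, there is an item with value $\alpha$ in bin $i$ and value $\beta$ in bin $j$.
\end{description}
At most $2P$ items are shared, so the condition $M\ge m+5$ of Lemma~\ref{lem:realize} holds.

\subsection{Correctness}
Call an assignment \emph{regular} if for every $j\in[k]$ there are $t_j,h_j\in[N]$ such that
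\begin{itemize}
\item the level items in bin $j$ are exactly those of levels $2,\ldots,t_j$, and
\item tokens $2,\ldots,h_j$ of bin $j$ are in the sink, and tokens $h_j+1,\ldots,N$ are in bin $j$.
\end{itemize}
These ranges may be empty, and there is no condition on the links.

\begin{lemma}\label{lem:regular}
Some optimal assignment is regular.
\end{lemma}

\begin{proof}
Take an optimal assignment. The average of the sink is at most $N\sum_j j\le k^2N<M$, and every token has value at least $M$ there. By Property~\ref{prop:average}, no token is unassigned. The tokens of bin $j$ have equal values in the sink and increasing values in bin $j$. Hence bin $j$ holds those with the largest indices, since otherwise a swap would increase $F$.

By Property~\ref{prop:average} again, bin $j$ contains all its level items of value above $\rho_j$ and none of value below $\rho_j$. Those of value exactly $\rho_j$ can be removed without changing $\rho_j$. The value of level $t$ differs from $-j(t-\frac12)$ by at most $2P^2/M\le\frac14$, so it is strictly decreasing in $t$. Therefore the levels that remain form an initial segment.
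\end{proof}

\begin{lemma}\label{lem:gap}
Let $\Theta=R\binom k2-5k^3N^3$. If $H$ has a clique of size $k$, then $M\cdot\OPT\ge\Theta$. Otherwise $M\cdot\OPT\le\Theta-1$.
\end{lemma}

\begin{proof}
We evaluate a regular assignment $X$. For $j\in[k]$, let $Y_j$ be the set of links in bin $j$, and put
\[
 \gamma_j=-\frac{j(t_j^2+h_j^2)}{2t_j},\qquad y_j=N-h_j+|Y_j| .
\]
Then $|\gamma_j|\le kN^2\le P$ and $0\le y_j\le2P$. The tokens in bin $j$ have total value $jM(N^2-h_j^2)/2$. So the offset, the level items, and the tokens of bin $j$ sum to
\[
 M\Lambda_j(t_j)-\frac{jMh_j^2}{2}=Mt_j\gamma_j-t_j\psi_j(t_j).
\]
The denominator of $\rho_j$ is $Mt_j+y_j$. Hence
\[
 \rho_j=\gamma_j+\frac{\Gamma_j}{Mt_j+y_j},\quad\text{where}\quad
 \Gamma_j=-t_j\psi_j(t_j)-(N-h_j)\gamma_j+\sum_{v\in Y_j}(a_{vj}-\gamma_j).
\]
We have $|\Gamma_j|\le4P^2$. Replacing the denominator $Mt_j+y_j$ by $Mt_j$ thus changes $\rho_j$ by at most $8P^3/M^2$. Over all $j\in[k]$, the change is at most $8P^4/M^2\le1/M$.

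For the sink, put $Z=\sum_j jh_j\le k^2N$ and $y_0=\sum_j(h_j-1)\le kN$. Then $\rho_0=MZ/(M+y_0)$, so $Z-k^3N^2/M\le\rho_0\le Z$. Since $\gamma_j+jh_j=-j(t_j-h_j)^2/(2t_j)$, we obtain
\begin{equation}\label{eq:value}
 M\cdot F(X)=-M\sum_{j=1}^k\frac{j(t_j-h_j)^2}{2t_j}+\sum_{j=1}^k\frac{\Gamma_j}{t_j}+\eta,
 \qquad -k^3N^2-1\le\eta\le1 .
\end{equation}

\paragraph{Case 1: $t_j\neq h_j$ for some $j$.}
By~\eqref{eq:value},
\[
 M\cdot F(X)\le-\frac{M}{2N}+4P^3+1\le -P^4+4P^3+1<0 .
\]

\paragraph{Case 2: $t_j=h_j$ for all $j$.}
The first sum in~\eqref{eq:value} vanishes, and $\gamma_j=-jt_j$. By the definition of $\psi_j$,
\[
 \sum_{j=1}^k\frac{\Gamma_j}{t_j}=\sum_{j=1}^k\sum_{v\in Y_j}\Bigl(j+\frac{a_{vj}}{t_j}\Bigr)-\sum_{i<j}\bigl(\varphi_{ij}(t_i)+\chi_{ij}(t_j)\bigr).
\]
A link $(\alpha,\beta)\in L_{ij}$ contributes $i+\alpha/t_i>0$ if it is in bin $i$, contributes $j+\beta/t_j$ if it is in bin $j$, and contributes $0$ if it is unassigned. For fixed $t_1,\ldots,t_k$, the maximum of $\sum_j\Gamma_j/t_j$ over all placements of the links is therefore $\sum_{i<j}g_{ij}(t_i,t_j)$. By Lemma~\ref{lem:hinge},
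\[
 R\sum_{i<j}A(t_i,t_j)-4k^3N^3\le\sum_{i<j}g_{ij}(t_i,t_j)\le R\sum_{i<j}A(t_i,t_j).
\]

If $t_1,\ldots,t_k$ form a clique, take $h_j=t_j$ and a maximizing placement of the links. Then
\[
 M\cdot F(X)\ge R\binom k2-4k^3N^3-k^3N^2-1\ge\Theta .
\]
If $H$ has no clique of size $k$, then $\sum_{i<j}A(t_i,t_j)\le\binom k2-1$ for all $t_1,\ldots,t_k$. In both Case~1 and Case~2, every regular assignment then satisfies
\[
 M\cdot F(X)\le R\Bigl(\binom k2-1\Bigr)+1\le\Theta-1 ,
\]
and Lemma~\ref{lem:regular} finishes the proof.
\end{proof}

\noindent\textit{Proof of Theorem~\ref{thm:main}.}
The instance of Section~\ref{subsec:construction} can be computed in time $N^{O(1)}$, and its offsets and values are bounded by $N^{O(1)}$ in absolute value. Multiply them by $(k+2)M$ and round them down to integers. In any assignment, the rounding lowers the average of bin $j$ by at most $(1+|X_j|)/(M+|X_j|)\le1$. By Lemma~\ref{lem:gap}, the new optimum is at least $(k+2)\Theta-(k+1)$ if $H$ has a clique of size $k$, and at most $(k+2)\Theta-(k+2)$ otherwise.

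Apply Lemma~\ref{lem:realize} to the rounded instance, with $U=N^{O(1)}$ the largest absolute value of its offsets and values, and set
\[
 T=2\bigl((k+1)B+(k+2)\Theta-(k+1)\bigr).
\]
This gives statements 1 and 3. The weights are positive integers bounded by $N^{O(1)}$, and the ratio of any two is at most
\[
 \frac{B+4U}{B-U}=1+\frac{5}{3M-4}\le1+\frac1P\le1+\varepsilon .
\]
This gives statement 2. The two consequences follow from $\tau\le k+1$ and $nW=N^{O(1)}$. \qed

\medskip
The degree bound in Theorem~\ref{thm:main} cannot be lowered unless $\mathrm{FPT}=\mathrm{W}[1]$. Suppose that the weights are positive and that every vertex outside the cover has degree at most one. Once the partition of the cover is fixed, each part can sort its pendant vertices by decreasing weight and take the best prefix, independently of the other parts.

\section{Maximizing utilitarian welfare: Algorithm}\label{sec:alg}
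We now show that $n$ can be replaced by $\tau W$ in the base of the running time. Negative weights are allowed.

\begin{theorem}\label{thm:alg}
\textsc{Utilitarian Welfare Maximization} with integer weights of absolute value at most $W$ can be solved in time $(\tau W)^{O(\tau)}n^{O(1)}$. On unweighted graphs, it can be solved in time $2^{O(\tau\log\tau)}n^{O(1)}$.
\end{theorem}

Let $S$ be a minimum vertex cover, which we may assume to be nonempty, and let $I=V\setminus S$. Following~\cite{HIO}, we guess the partition $S_1,\ldots,S_\ell$ that an optimal coalition structure induces on $S$. Put $s_j=|S_j|$, $e_j=w(S_j)$, and $a_{vj}=\sum_{u\in S_j}w_{uv}$ for $v\in I$.

In this section, an \emph{assignment} is a map $X\colon I\to\{0,1,\ldots,\ell\}$, where $X(v)=0$ means that $v$ stays alone. Write $X_j=X^{-1}(j)$ and $x_j=|X_j|$, and similarly for other letters. Coalitions inside $I$ have density $0$. By Property~\ref{prop:density}, it remains to maximize
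\[
 F(X)=\sum_{j=1}^{\ell}\rho_j(X),\qquad\text{where}\quad\rho_j(X)=\frac{e_j+\sum_{v\in X_j}a_{vj}}{s_j+x_j}.
\]
Our aim is to locate the optimal sizes up to an error that does not depend on $n$.

Fix an optimal assignment $X^*$ with $x^*_0$ as large as possible. For $j\in[\ell]$, define
\[
 d_j=\lfloor\rho_j(X^*)\rfloor+1,\qquad q_j=\bigl(d_j-\rho_j(X^*)\bigr)(s_j+x_j^*),
\]
and let $D=3\tau^2W$. An assignment $X$ is \emph{$d$-feasible} if $a_{vj}\ge d_j$ for all $j\in[\ell]$ and $v\in X_j$. A vertex $v$ is \emph{heavy} if $v\in X^*_j$ and $a_{vj}>d_j$ for some $j\in[\ell]$.

\begin{lemma}\label{lem:heavy}
The assignment $X^*$ is $d$-feasible, and at most $D$ vertices are heavy. Moreover, $|d_j|\le2\tau W$ and $q_j\in[D]$ for all $j\in[\ell]$.
\end{lemma}

\begin{proof}
If some $v\in X_j^*$ had $a_{vj}\le\rho_j(X^*)$, then by Property~\ref{prop:average} we could reassign it to $0$ without loss. This would contradict the choice of $X^*$. As $a_{vj}$ is an integer, we get $a_{vj}\ge d_j$.

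From $|e_j|\le s_j\tau W$ and $|a_{vj}|\le\tau W$ we get $|\rho_j(X^*)|\le\tau W$, and hence $|d_j|\le2\tau W$. Every assignment $X$ satisfies
\begin{equation}\label{eq:deficit}
 \bigl(d_j-\rho_j(X)\bigr)(s_j+x_j)=d_js_j-e_j-\sum_{v\in X_j}(a_{vj}-d_j).
\end{equation}
For $X=X^*$, this shows that the positive number $q_j$ is an integer, and that
\[
 \sum_{j=1}^{\ell}\Bigl(q_j+\sum_{v\in X^*_j}(a_{vj}-d_j)\Bigr)=\sum_{j=1}^{\ell}(d_js_j-e_j)\le\sum_{j=1}^\ell3s_j\tau W=D .
\]
All terms on the left are nonnegative, and each heavy vertex contributes at least~$1$.
\end{proof}

Thus all but $D$ of the assigned vertices have exactly the threshold value. This lets us compare $F$ with the separable convex function
\[
 \Phi(X)=\sum_{j=1}^{\ell}\frac{q_j}{s_j+x_j}.
\]
The proof below adapts the exchange argument behind proximity theorems in discrete convex optimization; see, e.g.,~\cite{HS,Murota}.

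\begin{lemma}\label{lem:prox}
If $Y$ minimizes $\Phi$ among the $d$-feasible assignments, then $|x^*_j-y_j|\le D+\tau$ for all $j\in[\ell]$.
\end{lemma}

\begin{proof}
Form a directed multigraph on $\{0,\ldots,\ell\}$ with an arc from $X^*(v)$ to $Y(v)$ for each $v\in I$ on which the two assignments differ. Decompose it into arc-disjoint cycles and paths so that each node $j$ is the start of exactly $(x_j^*-y_j)^+$ paths and the end of exactly $(y_j-x_j^*)^+$ paths.

Suppose that $|x_j^*-y_j|>D+\tau$. By Lemma~\ref{lem:heavy}, more than $\tau\ge\ell$ of the paths with endpoint $j$ use no arc of a heavy vertex. Two of these have the same other endpoint. Say that they run from node $g$ to node $h$. Then
\begin{equation}\label{eq:two}
 x^*_g\ge y_g+2\qquad\text{and}\qquad x^*_h\le y_h-2 .
\end{equation}
Let $J\subseteq I$ correspond to the arcs of one of the two paths. Let $X'$ agree with $Y$ on $J$ and with $X^*$ elsewhere. Let $Y'$ agree with $X^*$ on $J$ and with $Y$ elsewhere. The only sizes that change are
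\[
 x'_g=x^*_g-1,\quad x'_h=x^*_h+1,\quad y'_g=y_g+1,\quad y'_h=y_h-1 .
\]

The assignment $Y'$ is $d$-feasible, so $\Phi(Y')\ge\Phi(Y)$. Since $J$ has no heavy vertex and $Y$ is $d$-feasible, we have $\sum_{v\in X'_i}(a_{vi}-d_i)\ge\sum_{v\in X^*_i}(a_{vi}-d_i)$ for all $i\in[\ell]$. By~\eqref{eq:deficit},
\[
 \sum_i d_i-\Phi(X')\le F(X')\le F(X^*)=\sum_i d_i-\Phi(X^*),
\]
so $\Phi(X')\ge\Phi(X^*)$.

On the other hand, each function $x\mapsto q_i/(s_i+x)$ is strictly convex for $x\ge0$, and at least one of $g$ and $h$ is nonzero. Hence~\eqref{eq:two} gives $\Phi(X')+\Phi(Y')<\Phi(X^*)+\Phi(Y)$, a contradiction.
\end{proof}

\noindent\textit{Proof of Theorem~\ref{thm:alg}.}
We try every partition of $S$, and all integer vectors $d$ and $q$ in the ranges given by Lemma~\ref{lem:heavy}. For each choice, we take two steps.

First, we compute a $d$-feasible assignment $Y$ that minimizes $\Phi$. Create slots $(j,r)$ for $j\in[\ell]$ and $1\le r\le|I|$. Join $v\in I$ to $(j,r)$ if $a_{vj}\ge d_j$, by an edge of weight
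\[
 \frac{q_j}{s_j+r-1}-\frac{q_j}{s_j+r}.
\]
These weights strictly decrease in $r$, so a maximum weight matching uses an initial segment of the slots of each $j$. The weight of such a matching is $\sum_jq_j/s_j-\Phi(Y)$ for the corresponding assignment $Y$. Hence a maximum weight matching yields a minimizer.

Second, we try all nonnegative integer vectors $(x_1,\ldots,x_\ell)$ with $\sum_jx_j\le|I|$ and $|x_j-y_j|\le D+\tau$ for all $j$. For each of them we find a best assignment with these sizes. This is a maximum weight matching among those that cover $x_j$ slots for each $j$, where $v$ has weight $a_{vj}/(s_j+x_j)$ in a slot of $j$.

We output the best coalition structure found. For the correct partition and the correct $d$ and $q$, Lemma~\ref{lem:prox} shows that the sizes of $X^*$ are tried, so the output is optimal. The number of matching problems is
\[
 O\bigl(\tau^\tau\,(4\tau W+1)^\tau\,D^\tau\,(2D+2\tau+1)^\tau\bigr),
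\]
and each takes time polynomial in $n$ and $\log W$. \qed

\section{Maximizing egalitarian welfare}\label{sec:egal}
Here every cover vertex imposes a linear inequality of its own, which makes the reduction much shorter. We test equality of several numbers through their sum and their sum of squares. This idea goes back to Behrend~\cite{Behrend}, and the resulting average-free encodings were used in parameterized reductions in~\cite{JKMS,ALW}.

\begin{theorem}\label{thm:egal}
There is a polynomial-time reduction from $k$-\textsc{Clique} on $N$ vertices to \textsc{Egalitarian Welfare Maximization} with $\tau\le4k+3$ and positive integer weights bounded by $N^{O(1)}$. Consequently, the problem is W[1]-hard parameterized by $\tau$ for such weights. It has no $f(\tau)(nW)^{o(\tau)}$-time algorithm unless \textsc{Clique} has a $g(k)N^{o(k)}$-time algorithm.
\end{theorem}

\begin{proof}
Let $V(H)=[N]$ and $2\le k\le N$. Take a $0/1$ variable $y_{jt}$ for each $j\in[k]$ and $t\in[N]$. Take a $0/1$ variable $x_{ijst}$ for each $1\le i<j\le k$ and each ordered pair $(s,t)$ of adjacent vertices. We say that $x_{ijst}$ has \emph{label} $s$ at position $i$ and label $t$ at position $j$. For each $j\in[k]$, impose $\sum_ty_{jt}=1$ and
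\[
 \sum_{i<j}\sum_{s,t}t^p\,x_{ijst}+\sum_{l>j}\sum_{t,s}t^p\,x_{jlts}=(k-1)\sum_tt^p\,y_{jt}\qquad(p=0,1,2).
\]
A clique $t_1,\ldots,t_k$ gives a solution in which exactly the variables $y_{jt_j}$ and $x_{ijt_it_j}$ equal $1$. Conversely, take a solution, and let $t_j$ be the index with $y_{jt_j}=1$. Exactly $k-1$ of the $x$-variables set to $1$ have a label at position $j$. These labels have mean $t_j$ and mean square $t_j^2$, so they all equal $t_j$. For each pair $i<j$, therefore, only $x_{ijt_it_j}$ can equal $1$. Each position lies in exactly $k-1$ pairs, so all these variables exist and equal $1$. Thus $t_1,\ldots,t_k$ form a clique.

Replace each of the $4k$ equations by the inequality ``$\ge$'', and add their sum as an inequality ``$\le$''. This gives an equivalent system of $r=4k+1$ inequalities. Let $I$ be the set of variables, and identify a $0/1$ vector with its support $X\subseteq I$. The system takes the form
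\begin{equation}\label{eq:system}
 \sum_{v\in X}a_{iv}\ge b_i\qquad(i\in[r]),
\end{equation}
with integer coefficients bounded by $N^{O(1)}$. Every solution is nonempty. Let
\[
 \lambda=1+\max_i\Bigl(|b_i|+\sum_{v\in I}|a_{iv}|\Bigr).
\]

The graph $G$ has vertex set $I\cup\{u_1,\ldots,u_r,c,z,z'\}$, so $n=|I|+r+3$. Its edges and their weights are, for $i\in[r]$ and $v\in I$,
\[
 w_{u_iv}=\lambda+a_{iv},\qquad w_{u_ic}=\lambda(r+1)-b_i,\qquad w_{vc}=w_{vz}=w_{zz'}=\lambda n .
\]
All weights are positive, and $\{u_1,\ldots,u_r,c,z\}$ is a vertex cover of size $4k+3$. We claim that~\eqref{eq:system} has a solution if and only if $\ew(\cC)\ge\lambda$ for some $\cC$. If a coalition contains $u_i$ and $c$ and meets $I$ in $X$, then the edges of $u_i$ inside it have total weight
\begin{equation}\label{eq:degree}
 \lambda(r+1+|X|)+\sum_{v\in X}a_{iv}-b_i .
\end{equation}

Given a solution $X$, use the two coalitions $\{u_1,\ldots,u_r,c\}\cup X$ and $\{z,z'\}\cup(I\setminus X)$. By~\eqref{eq:degree}, each $u_i$ has utility at least $\lambda$. So does every other vertex, because it has an edge of weight $\lambda n$ inside its coalition.

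Conversely, suppose that $\ew(\cC)\ge\lambda$. If the coalition of $u_i$ avoided $c$ and had $x$ vertices in $I$, then the edges of $u_i$ inside it would weigh less than $\lambda(x+1)$ in total, and its utility would be below $\lambda$. Hence one coalition $C$ contains $c$ and all the $u_i$. Put $X=C\cap I$. The quantity~\eqref{eq:degree} is at least $\lambda|C|\ge\lambda(r+1+|X|)$ for every $i$, so $X$ solves~\eqref{eq:system}.
\end{proof}

As in the utilitarian case, the weights in this lower bound cannot be bounded by a constant unless $\mathrm{FPT}=\mathrm{W}[1]$. This follows by a routine use of Lenstra's theorem~\cite{Lenstra}, which states that feasibility of integer linear programs is FPT in the number of variables.

\begin{proposition}\label{prop:egal}
\textsc{Egalitarian Welfare Maximization} is FPT in $\tau+W$.
\end{proposition}

\begin{proof}
The partition into singletons has welfare $0$. A positive optimum has the form $p/q$ with $p\in[nW]$ and $q\in[n]$, so it suffices to test each such threshold $\lambda$. If $\ew(\cC)\ge\lambda>0$, then every coalition meets a fixed minimum vertex cover $S$. We guess the induced partition $S_1,\ldots,S_\ell$ of $S$.

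The \emph{type} of a vertex $v\notin S$ is the vector $\theta=(w_{uv})_{u\in S}$. There are at most $(2W+1)^\tau$ types. We use a nonnegative integer variable $x_{\theta j}$ for the number of vertices of type $\theta$ that join $S_j$, and require $\sum_jx_{\theta j}$ to equal the number of vertices of that type. We guess which variables are zero and fix them to zero. Write $n_j=|S_j|+\sum_\theta x_{\theta j}$. The utility conditions become
\begin{align*}
 \sum_{u\in S_j}\theta_u&\ge\lambda n_j &&\text{for each $x_{\theta j}$ not fixed to zero},\\
 \sum_{u'\in S_j}w_{uu'}+\sum_\theta\theta_u\,x_{\theta j}&\ge\lambda n_j &&\text{for each $j\in[\ell]$ and $u\in S_j$}.
\end{align*}
These constraints are linear. Both the number of guesses and the number of variables are bounded by a function of $\tau$ and $W$, so Lenstra's theorem applies.
\end{proof}

\end{document}
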